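\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mm}{\mathrm{mm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Convergence of Unbiased Soft Q-Learning\\ via Two Scalar Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbiased Soft Q-Learning (UQL) trains an ensemble of value tables with soft updates, at a temperature that the ensemble itself determines. The main theorem of Liang et al.\ (2021) states that in a finite Markov Decision Process every table converges to $Q^*$ with probability one. Their argument invokes a general stochastic approximation theorem and then studies the limit of the temperature. In this paper, we give a short proof that needs neither step. The equation defining the temperature directly bounds the difference between soft and hard targets by the disagreement of the ensemble. After division by the running maximum of the error, the limiting disagreement $d$ and the limiting error $\delta$ satisfy $d\le\gamma d$ and $\delta\le\gamma(\delta+cd)$, which gives boundedness and convergence together. The proof covers every correction constant, tied actions, and unbounded rewards of finite variance. Its only outside tools are martingale convergence and Kronecker's lemma.
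\end{abstract}

\section{Introduction}

Value-based Reinforcement Learning methods improve an estimate of long-term reward by bootstrapping from the estimate itself. In Q-Learning \citep{watkins}, the target contains a maximum of noisy values, and so tends to be too large. Soft updates \citep{fox} counter this by replacing the maximum with the mellowmax operator \citep{asadi}, at the price of a temperature that has to be chosen. Unbiased Soft Q-Learning (UQL), due to \citet{liang}, makes the choice with an ensemble: at each state, it matches the average soft value to the greedy value of the average table.

\citet[Theorem 5.2]{liang} state that tabular UQL converges to $Q^*$, and theirs is the only argument for this result that we know. It has three stages. The theorem of \citet{jaakkola} is applied to show that the members approach one another. Convexity, derivative and commutation properties of mellowmax are then used to argue that the temperature tends to zero. From this, convergence to $Q^*$ is inferred, a step that in full would call for a perturbed stochastic approximation theorem such as Lemma~1 of \citet{singh}. The closest later result is Theorem~4.2 of \citet{hussing}, who also control a soft backup through the disagreement of coupled tables. They treat noiseless value iteration, with a temperature that is by definition proportional to the disagreement, above a fixed floor. In UQL the updates are sampled and the temperature obeys no such bound.

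In this work, we keep the first idea of \citet{liang}, that a shared temperature makes the members contract toward one another, and replace the rest. Our handling of noise also has classical roots. Rescaling by a running bound on the iterates appears in the boundedness proof of \citet{tsitsiklis}, and \citet{karandikar} normalize by the running maximum itself. Combining a convergent random series with Kronecker's lemma is Kolmogorov's route to the strong law of large numbers, and taking a limit superior in a contraction inequality is a standard device.

The paper makes three contributions:
\begin{itemize}
\item We bound the error of the soft target by the ensemble disagreement, using one application of Jensen's inequality and no estimate of the temperature.
\item We prove the convergence theorem by applying one scalar lemma twice, with no appeal to a stochastic approximation theorem and no preliminary proof of boundedness.
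\item We show by example that the temperature need not tend to zero, so a proof for all finite MDPs cannot rely on that claim.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Our setting is a Markov Decision Process (MDP) with finite sets $S$ of states and $A$ of actions, transition probabilities $p(s'|s,a)$, mean rewards $r(s,a)$, and discount factor $0\le\gamma<1$.\footnote{The argument of \citet{liang} also takes $\gamma<1$. At $\gamma=1$ the statement is false without further assumptions: with one state, one action and zero reward, the tables never move.} All norms are maximum norms. The optimal values satisfy
\begin{equation}\label{eq:bellman}
Q^*(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)V^*(s'),\qquad V^*(s)=\max_aQ^*(s,a).
\end{equation}

Fix a prior policy $\pi_0(a|s)>0$. At a given state, the mellowmax of $q\in\R^A$ with inverse temperature $\beta$ is
\[
\mm_\beta(q)=\frac1\beta\log\E_{a\sim\pi_0}\big[e^{\beta q(a)}\big].
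\]
It extends continuously to $\beta\in[0,\infty]$ by $\mm_0(q)=\E_{\pi_0}[q]$ and $\mm_\infty(q)=\max q$. Each $\mm_\beta$ is monotone in $q$, commutes with adding a constant, and maps $0$ to $0$. Since $q\le q'+\|q-q'\|$ and vice versa, this gives the familiar bounds \citep{fox,asadi}
\begin{equation}\label{eq:nonexp}
\min q\le\mm_\beta(q)\le\max q,\qquad|\mm_\beta(q)-\mm_\beta(q')|\le\|q-q'\|.
\end{equation}

We call $\beta\in[0,\infty]$ \emph{unbiased} for $q_1,\dots,q_K\in\R^A$ if
\begin{equation}\label{eq:unbiased}
\frac1K\sum_k\mm_\beta(q_k)=\max\bar q,\qquad\text{where }\bar q=\frac1K\sum_kq_k.
\end{equation}
Such a $\beta$ exists by continuity, as the left side is at most $\max\bar q$ at $\beta=0$ and at least $\max\bar q$ at $\beta=\infty$.

UQL maintains tables $Q_t^{(1)},\dots,Q_t^{(K)}$ with arbitrary initial values (on which we condition if they are random). At time $t$ it picks, for each state $s$, an unbiased $\beta_t(s)$ for the vectors $Q_t^{(k)}(s,\cdot)$, and sets
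\[
V_t^{(i)}(s)=\mm_{\kappa\beta_t(s)}\big(Q_t^{(i)}(s,\cdot)\big).
\]
Here $\kappa\in(0,\infty]$ is the correction constant, and $\kappa=\infty$ stands for the hard maximum. The update is
\begin{equation}\label{eq:update}
Q_{t+1}^{(i)}(s,a)=(1-\alpha_t(s,a))\,Q_t^{(i)}(s,a)+\alpha_t(s,a)\,y_t^{(i)},\qquad y_t^{(i)}=r_t^{(i)}+\gamma V_t^{(i)}\big(s_t^{(i)}\big),
\end{equation}
where $r_t^{(i)}$ and $s_t^{(i)}$ are the reward and next state that member $i$ samples for $(s,a)$. The temperature is thus that of the next state, as in the algorithm and the appendix of \citet{liang}.

We use the usual sampling model. Let $\F_t$ be the history just before the samples of step $t$ are drawn. The values $\beta_t(s)$ and the learning rates $\alpha_t(s,a)\in[0,1]$ are $\F_t$-measurable. A pair that is not updated has $\alpha_t(s,a)=0$, and its samples play no role. Given $\F_t$, the state $s_t^{(i)}$ has law $p(\cdot|s,a)$, and $r_t^{(i)}$ has mean $r(s,a)$ and variance at most a constant $\sigma^2$. The samples of different members may be shared, independent, or dependent in any other way.

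\section{Why Avoid the Temperature Limit}\label{sec:why}

It is natural to expect the temperature $1/\beta_t$ to vanish as the members come to agree, and the argument of \citet{liang} passes through this claim. It can fail when actions are tied. Take one state, two actions, zero rewards, a uniform prior, and two members
\[
Q_t^{(1)}=(\epsilon_t,-\epsilon_t),\qquad Q_t^{(2)}=(-\epsilon_t,\epsilon_t),\qquad\epsilon_0=1.
\]
Equation~\ref{eq:unbiased} becomes $\beta^{-1}\log\cosh(\beta\epsilon_t)=0$, which holds only at the endpoint $\beta=0$. Both targets are then zero. Updating both actions with $\alpha_t=1/(t+2)$ preserves the form of the tables and gives $\epsilon_t=1/(t+1)$. The ensemble converges to $Q^*=0$, yet its temperature is infinite at every step.

A high temperature is harmless here, because the soft value is close to the maximum anyway. We therefore estimate the difference between these two values directly.

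\section{Soft Values and Ensemble Disagreement}

When the members nearly agree, the left side of Equation~\ref{eq:unbiased} is close to the soft value of each member, and the right side is close to its maximum. The correction $\kappa$ costs only a constant factor.

\begin{lemma}\label{lem:gap}
Let $\beta$ be unbiased for $q_1,\dots,q_K$, and let $\|q_i-q_j\|\le D$ for all $i,j$. Then for every $i$,
\[
0\le\max q_i-\mm_{\kappa\beta}(q_i)\le cD,\qquad\text{where }c=2\max(1,1/\kappa).
\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:gap}.
\end{proof}

\section{Convergence in Finite MDPs}

\subsection{Averaging on a Growing Scale}

Each entry of a table is a running average of its targets. The noise in these targets grows with the tables, which are not yet known to be bounded. The next lemma shows that the noise still averages out, relative to any nondecreasing scale that dominates it.

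\begin{lemma}\label{lem:avg}
Let $x_t\in\R$, $\alpha_t\in[0,1]$ and $1\le M_0\le M_1\le\cdots$ be adapted to $(\F_t)$, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$ almost surely. Suppose that
\[
x_{t+1}=(1-\alpha_t)x_t+\alpha_ty_t,
\]
where $y_t$ is $\F_{t+1}$-measurable, $\E[y_t|\F_t]=h_t$, and $\Var[y_t|\F_t]\le CM_t^2$ for a constant $C$. Then, almost surely,
\[
\limsup_{t\to\infty}\frac{|x_t|}{M_t}\le\limsup_{t\to\infty}\frac{|h_t|}{M_t}.
\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:avg}.
\end{proof}

\subsection{Convergence of the Ensemble}

Applying Lemma~\ref{lem:avg} once to $Q^{(i)}-Q^{(j)}$ and once to $Q^{(i)}-Q^*$ yields the theorem of \citet{liang}.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:prelim}, suppose that $\sum_t\alpha_t(s,a)=\infty$ and $\sum_t\alpha_t^2(s,a)<\infty$ almost surely, for every $(s,a)$. Then, with probability one, $Q_t^{(i)}\to Q^*$ for every $i$.
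\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

\section{Discussion and Future Work}

The proof uses two features of UQL: all members apply the same nonexpansive operator, and this operator differs from the maximum by at most a multiple of their disagreement. It never asks how large the temperature is or whether it is unique, which is why ties need no separate treatment.

As in the original theorem, the learning rate $\alpha_t(s,a)$ is common to all members, so that the difference of two members is again a running average. Implementations in which members update different state--action pairs, or use neural networks, lie outside that theorem. It would be interesting to know for which $\kappa$ tabular convergence persists when each member has its own update schedule.

\appendix

\section{Proof of Convergence}

We prove the two lemmas, which are independent of each other, and then the theorem. Two textbook facts are used \citep[Chapter~12]{williams}:
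\begin{itemize}
\item \emph{Martingale convergence.} If $\eta_t$ is square-integrable and $\F_{t+1}$-measurable, $\E[\eta_t|\F_t]=0$, and $\sum_t\E[\eta_t^2|\F_t]<\infty$ almost surely, then $\sum_t\eta_t$ converges almost surely.
\item \emph{Kronecker's lemma.} If a real series $\sum_t\eta_t$ converges, and $w_t>0$ is nondecreasing and unbounded, then $w_t^{-1}\sum_{u\le t}w_u\eta_u\to0$.
\end{itemize}

\subsection{The Soft Value}\label{app:gap}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Write $g(b)=\max q_i-\mm_b(q_i)\ge0$. By (\ref{eq:nonexp}), the left side of (\ref{eq:unbiased}) is within $D$ of $\mm_\beta(q_i)$, and the right side is within $D$ of $\max q_i$. Hence $g(\beta)\le2D$.

If $\kappa=\infty$ or $\beta\in\{0,\infty\}$, then $g(\kappa\beta)$ equals $0$ or $g(\beta)$, and we are done. Otherwise, let $\lambda=\max(1,\kappa)$ and $X=e^{\beta(q_i(a)-\max q_i)}$ with $a\sim\pi_0$. As $0<X\le1$, Jensen's inequality gives $\E[X^\kappa]\ge\E[X^\lambda]\ge(\E X)^\lambda$. Therefore
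\[
g(\kappa\beta)=-\frac{\log\E[X^\kappa]}{\kappa\beta}\le-\frac{\lambda\log\E X}{\kappa\beta}=\frac\lambda\kappa\,g(\beta)\le cD.\qedhere
\]
\end{proof}

\subsection{The Running Average}\label{app:avg}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
The variables $\eta_t=\alpha_t(y_t-h_t)/M_t$ satisfy $\E[\eta_t|\F_t]=0$ and $\E[\eta_t^2|\F_t]\le C\alpha_t^2$, so $\sum_t\eta_t$ converges almost surely. Fix a sample path on which this and the conditions on $\alpha_t$ hold.

Take any $T$ such that $\alpha_t<1$ for all $t\ge T$, and put $b_t=\prod_{u=T}^{t-1}(1-\alpha_u)^{-1}$. This sequence is nondecreasing, and it is unbounded because $\sum_t\alpha_t=\infty$. Multiplying the recursion by $b_{t+1}$ and telescoping gives
\[
b_{t+1}x_{t+1}=x_T+\sum_{u=T}^t(b_{u+1}-b_u)h_u+\sum_{u=T}^tb_{u+1}M_u\eta_u.
\]
Divide by $b_{t+1}M_t$. The first term on the right tends to zero. So does the third, by Kronecker's lemma with $w_u=b_{u+1}M_u$. The second is at most $\sup_{u\ge T}|h_u|/M_u$ in absolute value, because $M_u\le M_t$ and the nonnegative weights $(b_{u+1}-b_u)/b_{t+1}$ sum to at most one. Thus
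\[
\limsup_t\frac{|x_{t+1}|}{M_{t+1}}\le\limsup_t\frac{|x_{t+1}|}{M_t}\le\sup_{u\ge T}\frac{|h_u|}{M_u},
\]
and letting $T\to\infty$ proves the claim.
\end{proof}

\subsection{The Two Inequalities}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the disagreement, the error, and the scale by
\[
D_t=\max_{i,j}\|Q_t^{(i)}-Q_t^{(j)}\|,\qquad\Delta_t=\max_i\|Q_t^{(i)}-Q^*\|,\qquad M_t=1+\max_{u\le t}\Delta_u.
\]
Then $d=\limsup_tD_t/M_t\le2$ and $\delta=\limsup_t\Delta_t/M_t\le1$ are finite. All members use the same temperature at each state, so (\ref{eq:nonexp}) and Lemma~\ref{lem:gap} give
\[
\|V_t^{(i)}-V_t^{(j)}\|\le D_t,\qquad\|V_t^{(i)}-V^*\|\le\Delta_t+cD_t.
\]
Fix $(s,a)$. The target $y_t^{(i)}$ in (\ref{eq:update}) has conditional mean $r(s,a)+\gamma\sum_{s'}p(s'|s,a)V_t^{(i)}(s')$. Together with (\ref{eq:bellman}), this yields
\[
\big|\E[y_t^{(i)}-y_t^{(j)}\mid\F_t]\big|\le\gamma D_t,\qquad\big|\E[y_t^{(i)}-Q^*(s,a)\mid\F_t]\big|\le\gamma(\Delta_t+cD_t).
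\]
Also $\|V_t^{(i)}\|\le\|Q^*\|+\Delta_t$ by (\ref{eq:nonexp}). Each target therefore has conditional standard deviation at most $(\sigma+\|Q^*\|+1)M_t$, and a difference of two targets has at most twice that.

Lemma~\ref{lem:avg} now applies to $x_t=Q_t^{(i)}(s,a)-Q_t^{(j)}(s,a)$ and to $x_t=Q_t^{(i)}(s,a)-Q^*(s,a)$. Maximizing over the finitely many $i,j,s,a$, we obtain, almost surely,
\[
d\le\gamma d,\qquad\delta\le\gamma(\delta+cd).
\]
As $\gamma<1$, the first inequality gives $d=0$, and the second then gives $\delta=0$. That is, $\Delta_t/M_t\to0$.

In particular, $\Delta_t\le M_t/2$ from some time $T$ on. For $t\ge T$, the definition of $M_t$ then gives $M_t\le\max(M_T,\,1+M_t/2)$, so $M_t\le\max(M_T,2)$. The scale is bounded, and hence $\Delta_t\to0$.
\end{proof}

\end{document}
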